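# The Memory Cost of Adversarially Robust Control of Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an online controller must remember in order to control the Conditional Value-at-Risk (CVaR) on adversarial data without being needlessly conservative. For deterministic controllers that keep $m_t\ge\log(2t)$ bits after round $t$, the optimal gap to the target after $T$ rounds is, up to constants,
$$\frac1T\Big(1+\sum_{t\le T}\frac{\log^2(2t)}{m_t^2}\Big).$$
The same law holds for every spectral risk measure with bounded spectrum except the mean. In particular, the $T^{-1/2}$ rate of Rockafellar–Uryasev conformal inference, whose update uses every past loss, takes $\Theta(T^{1/4}\log T)$ bits. The rate $1/T$ is attainable at all times if and only if the series converges. For smooth optimized certainty equivalents, we find the exact number of counters needed for a vanishing gap. It is finite precisely when the disutility is an exponential polynomial on the relevant range.

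## 1 Introduction

Online conformal methods are meant to run for as long as a system is deployed. For average risk they need almost no storage: Adaptive Conformal Inference (Gibbs & Candès, 2021) and Conformal Decision Theory (CDT; Lekeufack et al., 2024) carry one running sum from round to round.

Chen et al. (2026) extended online control to CVaR through the Rockafellar–Uryasev (RU) representation (Rockafellar & Uryasev, 2000). Their method differs from CDT in two respects. Its rate is $T^{-1/2}$ instead of $T^{-1}$, which they call the price of nonlinearity. It also updates its threshold by minimizing a function of all past losses. That choice matters to their proof, which bounds regret from below as well as from above.

In this work, we ask how much of the past a CVaR controller has to keep. One might expect a threshold and a running sum to be enough. We show that any fixed number $k$ of counters leaves a permanent gap of order $1/k^2$, and we identify the full trade-off between memory and accuracy.

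**Contributions.**

- We give matching upper and lower bounds on the gap, for every nondecreasing memory budget of at least one counter and every nonlinear spectral risk measure with bounded spectrum (Theorem 2.3).
- We show that the state of any controller must determine the RU objective on a whole interval of thresholds (Theorem 2.8). We also show that the errors of a summary add up across time scales (Theorem 2.7).
- For smooth optimized certainty equivalents, we determine the memory needed for a vanishing gap, including its leading constant (Theorem 3.1).
- We extend the law to two-sided tracking. We also show that, at a fixed horizon, randomization saves at most a logarithmic factor of memory (Propositions 3.2 and 3.3).

### 1.1 Related Work

**Online Control of Nonlinear Risks.** Our starting point is Chen et al. (2026), whose zero-padding lemma we extend. Yeh et al. (2026) carry their threshold update over to optimized certainty equivalents and add decision-regret guarantees. Feldman et al. (2026) characterize the functionals that conformal risk control can handle on exchangeable data. Like them, we test conservatism on linear loss functions. To our knowledge, the memory needed to control these risks has not been studied.

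**Hinge-Loss Sketches.** The RU objective is a sum of one-dimensional hinge losses. Andoni et al. (2020) sketch such averages to accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$ words and prove an $\Omega(\varepsilon^{-1/2})$-bit lower bound; see also Li et al. (2023). The exponent $1/2$ for that problem is theirs. So is the splitting tree in our algorithm, which we combine with a merging step in the style of Dunning & Ertl (2019). For deterministic summaries, we strengthen their lower bound to the exact order at every memory budget. A controller answers no threshold queries, so a further argument is needed to show that it must keep such a summary.

**Deterministic Counting.** Wang (2024) proved tight lower bounds for deterministic approximate counting. Lemma B.2 is Wang's potential argument, restated in the form we need. Eslami et al. (2026) give a memory lower bound for frequency sketches on streams of unknown length.

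## 2 Rockafellar–Uryasev Control with Limited Memory

Section 2.1 gives the setting, and Section 2.2 reduces control to summarizing one function. Section 2.3 states the algorithm and the main theorem. Sections 2.4 and 2.5 give the ingredients of its proof. All proofs are in Appendix B.

### 2.1 Setting

In round $t$ the controller chooses $\lambda_t\in[0,1]$. Nature then chooses $R_t:[0,1]\to[0,1]$ with $R_t(0)=0$, and the realized loss is $r_t=R_t(\lambda_t)$. The action $0$ is a safeguard, and the action $1$ leaves the system unrestricted. We call $1-\lambda_t$ the *restriction* in round $t$.

For a sequence $x\in[0,1]^n$, let
$$H_x(c)=\sum_{i=1}^n(x_i-c)_+,\qquad \widehat{\operatorname{CVaR}}_\beta(x)=\min_{c\in[0,1]}\Big\{c+\frac{H_x(c)}{(1-\beta)n}\Big\}.$$
We consider spectral risk measures with bounded spectrum (Acerbi, 2002):
$$\rho(x)=\int\widehat{\operatorname{CVaR}}_\beta(x)\,\mu(d\beta),\qquad L:=\int\frac{\mu(d\beta)}{1-\beta}<\infty,$$
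where $\mu$ is a probability measure on $[0,1)$. The choice $\mu=\delta_0$ gives the mean, and we call every other choice *nonlinear*.

Fix a target $\alpha\in(0,1)$. The cumulative excess of $x$ is $D(x)=n(\rho(x)-\alpha)$. We write $D_t=D(r_{1:t})$ and $D_0=0$.

Always playing the safeguard is safe and needs no memory, so we must also limit conservatism.

**Definition 2.1.** Let $1\le E_1\le E_2\le\cdots$. A controller has *slack* $E$ if, for every play of Nature and every $T$,
$$D_T\le E_T,\tag{1}$$
$$\sum_{t\le T}(1-\lambda_t)\,\mathbf 1\{D_{t-1}<-E_T\}\le E_T.\tag{2}$$
Its *gap* at time $T$ is $E_T/T$.

Condition (1) says that the realized risk is at most $\alpha+E_T/T$. Condition (2) says that little restriction is applied while the risk is well below the target. With its actions clipped to $[0,1]$, the algorithm of Chen et al. has slack $O(\sqrt t)$. Their Theorem 2.2 gives (1), and by the upper regret bound in their Theorem 2.4 the algorithm restricts only when $D_{t-1}\ge-O(\sqrt t)$.

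Our lower bounds use (2) only on *linear streams* $R_t(\lambda)=\lambda x_t$ along which $\lambda\equiv1$ keeps the risk at most $\alpha$ throughout. They therefore also hold if (2) is replaced by the regret bound $\sum_{t\le T}(1-\lambda_t)\le E_T$ on those streams alone.

A controller has *memory* $m$ if its state after round $t$ takes at most $2^{m_t}$ values. The action $\lambda_t$ is a function of $t$ and the previous state. The new state is a function of these and the whole of $R_t$. Computation and the clock are free, and controllers are deterministic until Section 3.3.

Logarithms are in base 2. We call $m$ a *budget* if it is nondecreasing and $m_t\ge\log(2t)$, and we set
$$B_m(T)=1+\sum_{t=1}^T\Big(\frac{\log(2t)}{m_t}\Big)^2.$$

### 2.2 Bounding CVaR by a Summary

The excess depends on the history only through its length and the function $H$:
$$D(x)=\int\min_{c\in[0,1]}\Big\{n(c-\alpha)+\frac{H_x(c)}{1-\beta}\Big\}\,\mu(d\beta).\tag{3}$$
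Suppose that the controller maintains a function $\hat H_t$ such that
$$0\le H_{r_{1:t}}(c)-\hat H_t(c)\le e_t\quad\text{for all }c\in[0,1],\tag{4}$$
where $e_t$ is nondecreasing. Let $\hat D_t$ be (3) with $n=t$ and $\hat H_t$ in place of $H_x$, and let $\hat D_0=0$. For a step size $\gamma>0$, the outer level plays the integrated CDT rule
$$\lambda_t=\operatorname{clip}_{[0,1]}(1-\gamma\hat D_{t-1}).\tag{5}$$

**Proposition 2.2.** *Under (4), rule (5) restricts only when $D_{t-1}>0$, and $D_T\le L(\gamma^{-1}+L+Le_T)$ for all $T$.*

### 2.3 Algorithm and Memory Bound

The inner level stores *clusters* $(N,S)$. Each cluster records the number and the sum of a group of rounded losses. The summary is $\hat H(c)=\sum(S-Nc)_+$, with the sum taken over all clusters.

**Algorithm 1 (RU control with limited memory).** For each epoch $n=1,2,4,\dots$:

1. Set $k=\lfloor\min\{n,\ m_n/\log(2n)\}\rfloor$. Divide $(0,1]$ into $k$ equal half-open *initial cells*. Make each cell active and give it an empty cluster.
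2. For $t=n,\dots,2n-1$:
   - Play (5), and round $r_t$ down to a multiple of $n^{-2}$.
   - If the rounded loss is positive, add it to the cluster of the active cell containing it.
   - If that cluster's count reaches $\lceil n/k\rceil$, keep the cluster, deactivate the cell, and activate its two halves with empty clusters.
3. Sort all nonempty clusters, old and new, by their means $S/N$, and scan them in order. Add the next cluster to the current group if all their means lie in one initial cell and the total count stays at most $2n/k$. Otherwise start a new group. Merge each group into one cluster.

**Theorem 2.3.** *Let $m$ be a budget.*

*(a) Algorithm 1 has memory $O(m_t)$ and slack $CB_m$, where $C$ depends only on $L$ and $\gamma$. It restricts only when the realized risk exceeds $\alpha$.*

*(b) If $\rho$ is nonlinear, every controller with memory $m$ and slack $E$ satisfies $E_T\ge B_m(T)/C'$ for all $T$, where $C'$ depends only on $\mu$ and $\alpha$. This uses (1) and (2) only up to time $T$.*

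Multiplying $m$ by a constant changes $B_m$ by at most a constant factor, so the two bounds match. Evaluating $B_m$ gives the following.

**Corollary 2.4.** *Let $\rho$ be nonlinear. Up to constant factors in the memory:*

1. *With a known horizon $T$ and $m\ge\log(2T)$ bits, the optimal gap is $\Theta\big(1/T+\log^2(2T)/m^2\big)$.*
2. *For $0<a<1$, a gap $O(t^{-a})$ at all times is attainable with $O(t^{a/2}\log t)$ bits, and is not attainable with $o(t^{a/2}\log t)$ bits.*
3. *A gap $O(1/t)$ at all times is attainable with budget $m$ if and only if $\sum_t(\log t/m_t)^2<\infty$.*

**Remark 2.5 (Where the price of nonlinearity is paid).** With unlimited memory, Proposition 2.2 applies with $e_t=0$ and gives the rate $1/T$ of the linear case. The mean attains this rate with one counter of $O(\log t)$ bits. CVaR needs order $\sqrt T\log T$ bits when $T$ is known. Without a horizon it needs more: $\sqrt t\,\log^{3/2}t$ bits are too few, while $\sqrt t\,\log^{3/2+\epsilon}t$ bits suffice for every $\epsilon>0$.

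### 2.4 Achieving (4) Via the Inner-level Update

**Theorem 2.6.** *On every loss sequence, the summary in Algorithm 1 uses $O(m_t)$ bits and satisfies (4) with $e_t=200B_m(t)$.*

No deterministic summary does better, even one that is queried only at the end. Here a summary is any time-dependent automaton that reads one number per round.

**Theorem 2.7.** *There is an absolute constant $C_0$ with the following property. Let $J\subset[0,1]$ be a closed interval of length $\eta>0$, let $T$ be a power of two, and let $m$ be a budget. Every summary with memory $m$ sends some $x,x'\in J^T$ to the same state, where*
$$\max_{c\in J}|H_x(c)-H_{x'}(c)|\ge\eta\big(B_m(T)/C_0-C_0\big).$$

The difficulty is that errors from different epochs must occur at the same threshold and with the same sign. A summary could detect an attack on one threshold and refine itself there. We therefore fix the sequence of memory states first, making the uncertainty large on average over $J$. Only afterwards do we choose the threshold and the signs.

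### 2.5 Necessity of a Summary for Outer-level Control

A controller only has to decide whether to restrict. Nature can nevertheless move the empirical quantiles to a threshold of its choice, and then bring the risk close to $\alpha$. The controller's response reveals the value of $H$ at that threshold.

**Theorem 2.8.** *Let $\rho$ be nonlinear. There are a closed interval $J\subset[0,1]$ of positive length and constants $K,C$, depending only on $\mu$ and $\alpha$, with the following property. If the linear streams $x,x'\in J^n$ lead a controller with slack $E$ to the same state, then*
$$\max_{c\in[0,1]}|H_x(c)-H_{x'}(c)|\le CE_{Kn}.$$

## 3 Discussion and Extensions

### 3.1 Optimized Certainty Equivalent (OCE) Risk Measures

Chen et al. propose extending their method to OCEs (Ben-Tal & Teboulle, 2007). Some smooth OCEs need only finitely many counters, and we can say exactly which ones.

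Let $\phi$ be strictly convex and continuously differentiable, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi'(-1)>0$. For a distribution $P$ on $[0,1]$, let
$$\rho(P)=\min_c\{c+\mathbb E_P\,\phi(X-c)\}.$$
The minimizer $c(P)$ is unique and lies in $[0,1]$. Define $D$ and slack as before, using empirical distributions. Set
$$I=\{c(P):\rho(P)=\alpha\},\qquad d=\dim\operatorname{span}\big(\{1\}\cup\{\phi(\cdot-c):c\in I\}\big)-1,$$
where the span is taken in $C[0,1]$. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Theorem 3.1.**

*(a) If $d<\infty$, bounded slack is attainable with $O(\log t)$ bits. For every $\kappa>d$, slack $o(t)$ is attainable with $\kappa\log t+O(1)$ bits.*

*(b) If $0\le\kappa<d$, no controller with $\kappa\log t+O(1)$ bits has slack $o(t)$.*

*(c) We have $d<\infty$ if and only if $\phi$ agrees with an exponential polynomial on $\{x-c:x\in[0,1],\,c\in I\}$.*

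The entropic risk has $d=1$. Mean–variance, with $\phi(u)=u+\theta u^2$ and $0<\theta<1/2$, has $d=2$. The softplus smoothing of CVaR, $\phi(u)=2\ln((1+e^u)/2)$, has no entire extension. It therefore has $d=\infty$, and no fixed number of counters suffices.

### 3.2 Two-sided Tracking

Another notion of tightness asks for $|D_t|\le E_t$. If the two extreme actions always give losses exactly $0$ and $1$, a fixed schedule achieves this without looking at the data. Any uncertainty in the loss of the safeguard restores the law of Theorem 2.3.

**Proposition 3.2.** *Let $\rho=\widehat{\operatorname{CVaR}}_\beta$ with $\beta\in(0,1)$, and let $0<a_0\le(1-\beta)\alpha$. Suppose Nature is bound only by $R_t(0)\le a_0$ and $R_t(1)=1$, and replace (1)–(2) by $|D_T|\le E_T$. Then $E=O(B_m)$ is attainable with $O(m_t)$ bits, and budget $m$ forces $E_T=\Omega(B_m(T))$.*

### 3.3 Randomized Controllers

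**Proposition 3.3.** *Let $\rho$ be a nonlinear spectral risk measure as in Section 2.1. Suppose a controller keeps $m\ge1$ bits and has free access to a random seed. Suppose also that on each fixed linear stream, with probability at least $0.9$, it satisfies (1)–(2) at all times up to $T$ with a constant slack $E$. Then $E=\Omega(T/m^2)$.*

We leave open whether randomized controllers can attain this bound against an adaptive Nature. We have not optimized the dependence of the constants on $\alpha$ and $\mu$.

## Impact Statement

These results are worst-case bounds, and we report no experiments. They indicate how much history a long-running tail risk controller must retain. They concern the realized empirical risk, and give no guarantee for an individual decision.

## A Notation

| Symbol | Meaning |
|---|---|
| $xy$ | Concatenation of the sequences $x$ and $y$ |
| $v^{(j)}$ | The value $v$ repeated $j$ times |
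| $H_x(c)$ | $\sum_i(x_i-c)_+$ |
| $D(x)$, $D_t$ | Cumulative excess of $x$, and of the realized losses $r_{1:t}$ |
| $m_t$, $E_t$ | Memory in bits, and slack |
| $\operatorname{osc}_{\mathcal W}F$ | $\max_{x\in\mathcal W}F(x)-\min_{x\in\mathcal W}F(x)$ |

## B Proofs

### B.1 Proof of Proposition 2.2

We start with a lemma. For CVaR, part (iv) is Lemma B.2 of Chen et al. (2026).

**Lemma B.1.** *Let $x\in[0,1]^n$ and $v\in[0,1]$.*

*(i) $D$ is nondecreasing and $L$-Lipschitz in each entry.*

*(ii) $v-\alpha\le D(xv)-D(x)\le L$, and $\sum_i(x_i-\alpha)\le D(x)\le n(\max_ix_i-\alpha)$.*

*(iii) If $v\ge\max_ix_i$, then $\rho(xv)\ge\rho(x)$.*

*(iv) $D(x0^{(j)})\le L\,D(x)_+$ for every $j\ge0$.*

*Proof.* Part (i) is immediate from (3).

Appending $v$ adds $c-\alpha+(v-c)_+/(1-\beta)$ to the objective in (3). This quantity lies in $[v-\alpha,\,1/(1-\beta)]$, which gives the first claim of (ii). The lower bound on $D(x)$ follows by induction. The upper bound follows by taking $c=\max_ix_i$.

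Part (iii) holds because $H_{xv}/(n+1)\ge H_x/n$ pointwise.

Appending zeros leaves $H$ unchanged, so $\rho(x0^{(j)})\le\rho(x)$. Taking $c=0$ also gives $(n+j)\rho(x0^{(j)})\le L\sum_ix_i\le Ln\rho(x)$. Hence, with $u=\min\{n+j,Ln\}$,
$$D(x0^{(j)})\le u\rho(x)-(n+j)\alpha\le u(\rho(x)-\alpha)\le L\,D(x)_+.\qquad\square$$

We now prove the proposition. By (3) and (4), $\hat D_t\le D_t\le\hat D_t+Le_t$. Thus $\lambda_t<1$ implies $D_{t-1}\ge\hat D_{t-1}>0$.

Let $s\le T$ be the last round with $\lambda_s>0$. It exists because $\lambda_1=1$. Then $\hat D_{s-1}<1/\gamma$, so $D_s\le1/\gamma+Le_T+L$ by (ii). All later losses up to time $T$ are zero, and (iv) finishes the proof. $\square$

### B.2 Proof of Theorem 2.6

Take weighted points in $[u,v]$ with total weight $N$ and weighted sum $S$. Replace their weighted sum of hinges by $(S-Nc)_+$. For $c\notin(u,v)$ this changes nothing. For $c\in(u,v)$ it lowers the value by an amount in $[0,N(v-u)]$, where the sign follows from Jensen's inequality.

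*Error.* Fix $c$. Epoch $n$ contributes three nonnegative errors.

- Rounding contributes at most $n\cdot n^{-2}$.
- The cells that contain $c$ form a chain, with lengths $1/k,1/(2k),\dots$. Each holds at most $\lceil n/k\rceil\le2n/k$ losses. Together they contribute at most $4n/k^2$.
- In step 3, the ranges of means of different groups have disjoint interiors. A group of two or more clusters has count at most $2n/k$ and a range of length at most $1/k$. Merging therefore contributes at most $2n/k^2$.

The definition of $k$ and the monotonicity of $m$ give
$$\frac n{k^2}\le\frac4n+4n\Big(\frac{\log(2n)}{m_n}\Big)^2\le\frac4n+32\sum_{n/2<s\le n}\Big(\frac{\log(2s)}{m_s}\Big)^2.$$
Summing $1/n+6n/k^2$ over the powers of two $n\le t$ gives at most $200B_m(t)$.

*Memory.* An epoch has at most $k$ splits, so it creates at most $3k$ cells. The shape of this forest takes $O(k)$ bits.

In step 3, two consecutive groups in one initial cell have total count above $2n/k$. The overall count is below $2n$, so there are fewer than $k$ disjoint such pairs. Each initial cell has at most one unpaired group. Hence at most $3k$ clusters pass to the next epoch.

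Every stored count and sum is a multiple of $n^{-2}$ in $[0,2n]$, and takes $O(\log(2n))$ bits. The old and new clusters together therefore take $O(m_n)$ bits, and $m_n\le m_t$ during the epoch. $\square$

### B.3 Proof of Theorem 2.7

The next lemma and its proof are taken from the potential argument of Wang (2024, Section 4). Let $\#_j(x)$ be the number of occurrences of the letter $j$ in a word $x$.

**Lemma B.2.** *Let a deterministic time-dependent automaton read words of even length $n$ over $\{0,\dots,k\}$. Suppose it has at most $w$ states at each time, where $2w\le\binom{n/2+k}{k}$. Then the set $\mathcal W$ of words leading to some one final state satisfies $\sum_{j=1}^k\operatorname{osc}_{\mathcal W}\#_j\ge n/4$.*

*Proof.* To each reachable state, attach the smallest box $[l,u]\subset\mathbb Z^k$ containing the vectors $(\#_1,\dots,\#_k)$ of the words that reach it. Reading the letter $0$ shows that each box at time $t$ lies in a box at time $t+1$. Reading the letter $j$ shows the same for its translate by the $j$th unit vector.

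Write $|h|$ for the sum of the coordinates of $h$. Let $X=\{h\in\mathbb Z_{\ge0}^k:|h|\le n/2\}$, which has $\binom{n/2+k}{k}$ elements. For $t\ge n/2$, every $h\in X$ lies in some box at time $t$. Let $\psi_t(h)\ge0$ be the maximum of $|u|-|h|$ over those boxes. Then $\psi_{t+1}(h)\ge\psi_t(h)$.

Suppose $h$ is not the lower corner of any box at time $t$. Then the maximizing box has $h_j>l_j$ for some $j$, so its translate in direction $j$ still contains $h$. This gives $\psi_{t+1}(h)\ge\psi_t(h)+1$.

At each step this applies to at least half of $X$. The average of $\psi_n$ over $X$ is therefore at least $n/4$, and some final box has $|u|-|l|\ge n/4$. $\square$

**Step 1: one epoch.** Let $n_1\ge8$ be a sufficiently large absolute power of two. Let $n\ge n_1$ be a power of two with $M:=m_{2n}\le n^{2/3}$, and fix any state at time $n$. Put $k=\lceil4(M+1)/\log n\rceil$. Since $M\ge\log(4n)$, we have $k\le6M/\log n\le n^{3/4}/2$. Hence
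$$\binom{n/2+k}{k}\ge\Big(\frac n{2k}\Big)^k\ge n^{k/4}\ge2^{M+1}.$$

Divide $J$ into intervals $J_1,\dots,J_k$ of length $3\delta$, where $\delta=\eta/(3k)$. Identify the letter $j\ge1$ with the centre $z_j$ of $J_j$, and the letter $0$ with the left endpoint of $J$. Lemma B.2, applied to rounds $n+1,\dots,2n$, gives a set $\mathcal W_n$ of words that lead to a common state at time $2n$. Let $W_n(c)$ be the oscillation of $H_x(c)$ over $x\in\mathcal W_n$.

For $|c-z_j|\le\delta/2$,
$$H_x(c-\delta)-2H_x(c)+H_x(c+\delta)=\sum_i(\delta-|x_i-c|)_+=(\delta-|z_j-c|)\,\#_j(x).$$
Therefore
$$\frac\delta2\operatorname{osc}_{\mathcal W_n}\#_j\le W_n(c-\delta)+2W_n(c)+W_n(c+\delta).$$
Integrating over these $c$ gives $\frac{\delta^2}2\operatorname{osc}_{\mathcal W_n}\#_j\le2\int_{J_j}W_n$. Summing over $j$,
$$\frac1\eta\int_JW_n(c)\,dc\ge\frac{\delta^2n}{16\eta}=\frac{\eta n}{144k^2}\ge\frac{\eta\,b_n}{5184},\qquad\text{where }b_n:=n\Big(\frac{\log n}{m_{2n}}\Big)^2.\tag{6}$$

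**Step 2: adding the epochs.** If $T\le n_1$, the theorem is trivial for large $C_0$. Otherwise, fix the first $n_1$ entries. For $n=n_1,2n_1,\dots,T/2$ in turn, apply Step 1 from the state reached at time $n$. When $m_{2n}>n^{2/3}$, let $\mathcal W_n$ instead consist of one arbitrary word. These exceptional epochs have $b_n\le n^{-1/3}\log^2n$, so their $b_n$ sum to $O(1)$.

All concatenations of words from the successive sets $\mathcal W_n$ lead to the same state at time $T$. Since $H$ is additive under concatenation, its oscillation at $c$ over this product set is exactly $\sum_nW_n(c)$. By (6), for some $c\in J$ this is at least $\eta(\sum_nb_n-O(1))/5184$.

Finally, the terms of $B_m$ with $2n<t\le4n$ sum to at most $8b_n$. Every term is at most $1$. Hence $B_m(T)\le1+2n_1+8\sum_nb_n$, which proves the theorem. $\square$

### B.4 Proof of Theorem 2.8

Let $\nu(d\beta)=\mu(d\beta)/(1-\beta)$ on $(0,1)$. This measure is finite, and it is nonzero because $\rho$ is nonlinear. Put $a=\lceil1/(1-\alpha)\rceil$. Choose an integer $K\ge2a+2$ so large that
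$$G=\Big[\frac1K,\ 1-\frac{a+1}K\Big]\quad\text{satisfies}\quad\nu((0,1)\setminus G)\le\frac{\nu(G)}3.$$
Set $\eta=\min\{\alpha/2,1/(2K)\}$ and $J=[\alpha-2\eta,\alpha-\eta]$.

Write $E=E_{Kn}$. Since the slack is nondecreasing, (1) and (2) hold with this constant at all times up to $Kn$. For $c\in J$ and $v\in[\alpha-\eta,1]$, define the continuation
$$g=g(c,v)=c^{((K-a-1)n)}\,v^{(an)}.$$
We prove four facts for arbitrary $x,x'\in J^n$. Let $\Delta=H_{x'}-H_x$, and let $\|\Delta\|$ be its supremum norm on $[0,1]$.

**(P1)** *As $v$ increases from $\alpha-\eta$ to $1$, $D(xg)$ moves continuously from at most $-\eta Kn$ to at least $0$.*

This follows from Lemma B.1(i)–(ii). At $v=1$, the lower bound there is at least $an(1-\alpha)-2\eta Kn\ge0$.

**(P2)** *$D(x'g)-D(xg)=\nu(G)\Delta(c)+\mu(\{0\})\Delta(0)+\theta$, where $|\theta|\le\nu(G)\|\Delta\|/3$.*

In each of $xg$ and $x'g$, at most $n$ entries are below $c$ and at most $(a+1)n$ are above it. So for $\beta\in G$, the point $c$ is a $\beta$-quantile of both sequences and minimizes both objectives in (3). For $\beta=0$, the point $0$ minimizes both. For any other $\beta$, the two minima differ by at most $\|\Delta\|/(1-\beta)$.

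**(P3)** *If $\eta n>E$ and $D(xg)\le-3E$, then on the linear stream $xg$ the total restriction during $g$ is at most $E$.*

Consider a prefix of $xg$ of length $t\ge n$. If it ends before the block of $v$'s, its excess is at most $-\eta t<-E$. Otherwise $t\ge Kn/2$, and by Lemma B.1(iii) its risk is at most $\rho(xg)$. Its excess is then at most $-3Et/(Kn)<-E$.

The realized losses do not exceed the entries of the stream. Hence $D_t<-E$ for $n\le t\le Kn$, and (2) gives the claim.

**(P4)** *If on the linear stream $xg$ the total restriction during $g$ is at most $E$, then $D(xg)\le C_1E$, where $C_1=1+L(3+1/\eta)$.*

During $x$ we have $D_{t-1}\le-\eta(t-1)$, which is below $-E$ once $t>1+E/\eta$. By (2), the total restriction during $x$ is at most $E+1+E/\eta$. The realized losses thus differ from $xg$ by at most $(3+1/\eta)E$ in $\ell_1$. Now apply (1) and Lemma B.1(i).

**Conclusion.** Suppose $x$ and $x'$ lead to the same state. If $\eta n\le E$, then $\|\Delta\|\le\eta n\le E$ and we are done. So assume $\eta n>E$.

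Fix $c\in J$. By (P1), there is a $v$ with $\min\{D(xg),D(x'g)\}=-3E$. By (P3), on the stream attaining this minimum the restriction during $g$ is at most $E$. The controller acts identically during $g$ on both streams, so (P4) applies to both. Hence $|D(x'g)-D(xg)|\le(C_1+3)E$, and (P2) gives
$$\big|\nu(G)\Delta(c)+\mu(\{0\})\Delta(0)\big|\le(C_1+3)E+\nu(G)\|\Delta\|/3\qquad\text{for all }c\in J.$$

The function $\Delta$ is constant to the left of $J$ and vanishes on $[\alpha-\eta,1]$. Thus $|\Delta|$ attains its maximum in $J$. Apply the last display at that point and at $c=\alpha-\eta$, and subtract. We obtain
$$\nu(G)\|\Delta\|\le2(C_1+3)E+\tfrac23\nu(G)\|\Delta\|,$$
so $\|\Delta\|\le6(C_1+3)E/\nu(G)$. $\square$

### B.5 Proof of Theorem 2.3

Part (a) follows from Proposition 2.2 and Theorem 2.6.

For (b), note that the terms of $B_m$ with indices $2s-1$ and $2s$ are each at most four times the term with index $s$. Therefore
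$$B_m(2t)\le8B_m(t).\tag{7}$$

Take $J$ and $K$ from Theorem 2.8. If $T<K$, then $B_m(T)\le K\le KE_T$. Otherwise, let $n$ be the largest power of two with $Kn\le T$. On linear streams, the controller is a summary with memory $m$. Theorems 2.7 and 2.8 give
$$\eta\big(B_m(n)/C_0-C_0\big)\le CE_T.$$
Since $E_T\ge1$ and $T<2Kn$, inequality (7) yields $B_m(T)=O(E_T)$. $\square$

### B.6 Proof of Theorem 3.1

Let $f_c(x)=c+\phi(x-c)-\alpha$ and $F_x(c)=\sum_if_c(x_i)$, so that $D(x)=\min_{c\in[0,1]}F_x(c)$. Each $f_c$ is strictly increasing and $\phi'(1)$-Lipschitz on $[0,1]$. Let $\bar f$ be the maximum of $|f_c(x)|$ over $c,x\in[0,1]$. Both $\rho$ and $c(\cdot)$ are weakly continuous, so $I$ is compact. Also $\rho(\delta_x)=c(\delta_x)=x$.

If $c=c(P)$ and $\rho(P)=\alpha$, then $\mathbb E_Pf_c=0$ and $P\notin\{\delta_0,\delta_1\}$. Hence
$$f_c(0)<0<f_c(1)\qquad\text{for all }c\in I.\tag{8}$$

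**Part (a).** Let $U_t=\min_{c\in I}F_{r_{1:t}}(c)$, so that $U_t\ge D_t$. We claim that $D_t\le0$ implies $U_t\le0$. Let $P$ be the empirical distribution. If $\rho(P)\le\alpha$, some mixture $Q$ of $P$ and $\delta_1$ has $\rho(Q)=\alpha$. Then $c(Q)\in I$ and $\mathbb E_Pf_{c(Q)}\le\mathbb E_Qf_{c(Q)}=0$, as claimed.

Choose a basis $1,h_1,\dots,h_d$ of the span. The functions $f_c$, $c\in I$, have bounded coordinates in this basis. Fix $\tau>0$ and store the $d$ sums $\sum_{s\le t}h_j(r_s)$, rounding the $s$th term to a multiple of $2^{-\lceil\tau\log s\rceil}$. This takes $d(1+\tau)\log t+O(1)$ bits. It yields an estimate $\hat U_t\in[U_t-e_t,U_t]$, where $e_t=O(\sum_{s\le t}s^{-\tau})$.

Play $\lambda_{t+1}=0$ if $\hat U_t>0$, and $\lambda_{t+1}=1$ otherwise. By the claim, this restricts only when $D_t>0$, so (2) holds. After any unrestricted round $s$ we have $U_s\le e_s+\bar f$. By (8), zero losses do not increase $U$. Thus $D_T\le U_T\le e_T+\bar f$. Taking $\tau=2$ proves the first statement, and taking $\tau$ small proves the second.

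**Part (b).** Suppose such a controller exists. Choose an integer $p$ with $\kappa<p\le d$. Choose $c_1,\dots,c_p\in I$ such that $1,f_{c_1},\dots,f_{c_p}$ are linearly independent. There are then points $z_0,\dots,z_p\in[0,1]$ for which the matrix $(f_{c_i}(z_j)-f_{c_i}(z_0))_{i,j=1}^p$ is invertible. By (8), there is an integer $a$ with $af_{c_i}(0)+\bar f\le-2$ for all $i$.

For large even $n$, feed the controller the linear stream $0^{(an)}$ followed by $n$ letters from $\{z_0,\dots,z_p\}$. It has $O(n^\kappa)=o(n^p)$ states, so Lemma B.2 applies. We obtain two streams $x,x'$ of length $(a+1)n$ that reach the same state and whose counts of some letter differ by at least $n/(4p)$. By invertibility, after possibly exchanging them,
$$F_{x'}(c)-F_x(c)\ge4bn$$
for some $c\in\{c_1,\dots,c_p\}$ and a constant $b\in(0,1]$. Pass to a subsequence of $n$ along which $c$ is fixed.

Take $P$ with $\rho(P)=\alpha$ and $c(P)=c$. Fix a sequence $y_1,y_2,\dots$ whose empirical distributions converge weakly to $P$. By equicontinuity,
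$$\sup_{u\in[0,1]}|F_{y_{1:t}}(u)-t\,\mathbb E_Pf_u|=o(t).$$
We have $F_x(c)\le-2n$ and $f_c(1)>0$. So there is a largest integer $\ell\ge0$ with $F_{x1^{(\ell)}}(c)\le-2bn$, and $\ell=O(n)$. Let $g=1^{(\ell)}y_{1:Kn}$, for a constant $K$ chosen below. The slack $E$ at the end of $g$ is $o(n)$.

Every prefix of $xg$ that contains $x$ has excess at most its value of $F(c)$. That value is at most $-2bn+o(n)<-E$. By (2), the restriction during $g$ is at most $E$, and the same then holds after $x'$. Each prefix of $x'$ of length $t$ has excess at most $-t\min\{\alpha,2/(a+1)\}$. By (2) again, the restriction during $x'$ is $O(E)$. Condition (1) and the Lipschitz bound now give
$$D(x'g)\le O(E)=o(n).$$

On the other hand, $F_{x'1^{(\ell)}}(c)\ge2bn-\bar f$. The function $F_{x'1^{(\ell)}}$ is $Cn$-Lipschitz and at least $-Cn$ on $[0,1]$, where $C$ does not depend on $K$. It is therefore at least $bn-\bar f$ when $|u-c|\le b/C$.

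We have $\mathbb E_Pf_u\ge0$ for all $u$. By uniqueness of the minimizer, $\mathbb E_Pf_u\ge\sigma$ for some $\sigma>0$ when $|u-c|\ge b/C$. Choosing $K\ge(C+b)/\sigma$ gives $F_{x'g}(u)\ge bn-o(n)$ uniformly in $u$. Hence $D(x'g)\ge bn-o(n)$, a contradiction.

**Part (c).** The translates of an exponential polynomial span a finite-dimensional space, which gives one direction. For the converse, assume $d<\infty$.

We first show that $I$ is an interval. Let $\rho(P)=\rho(Q)=\alpha$, and let $X_s\sim(1-s)P+sQ$. Since $\rho$ is concave in the distribution, $X_s$ has risk at least $\alpha$. The risk of $uX_s$ is continuous in $(s,u)$, strictly increasing in $u$, and zero at $u=0$. It therefore equals $\alpha$ at a unique $u(s)\in(0,1]$, which depends continuously on $s$. So the level set $\{\rho=\alpha\}$ is connected, and so is its image $I$.

Suppose $I$ has an interior point $c$. We localize the classical argument for translation-invariant spaces (Anselone & Korevaar, 1964). Let $V$ be the span defining $d$. For smooth $\chi$ supported in the interior of $I$, the function $x\mapsto\int\phi(x-u)\chi(u)\,du$ and all its derivatives lie in $V$. They are linearly dependent, so this function is an exponential polynomial on $[0,1]$.

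The exponential polynomials in $V$ form a subspace, which is closed because $V$ has finite dimension. Letting $\chi$ tend to $\delta_c$ shows that $\phi$ is an exponential polynomial on $[-c,1-c]$. As $c$ varies, these expressions agree on overlaps, and hence coincide by analyticity. Continuity covers the endpoints.

Otherwise $I=\{\alpha\}$. For any $0\le x<\alpha<y\le1$, some law with support $\{x,y\}$ has risk $\alpha$. Its minimizer is $\alpha$, so
$$\mathbb E\,\phi(X-\alpha)=0\qquad\text{and}\qquad\mathbb E[\phi'(X-\alpha)-1]=0.$$
Thus $(\phi'-1)/\phi$ takes the same value at $x-\alpha$ and at $y-\alpha$. It follows that $\phi'=1+\theta\phi$ on $[-\alpha,1-\alpha]$ for a constant $\theta$. So $\phi$ is an exponential polynomial there. $\square$

### B.7 Proof of Proposition 3.2

*Upper bound.* Keep the summary of Algorithm 1. Play $\lambda_{t+1}=1$ if $\hat D_t\le-201LB_m(t)$, and play $\lambda_{t+1}=0$ otherwise.

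We show by induction that $D_t\le0$. An action $1$ is played only when $D_t\le-L$, so it preserves this bound. If $D_t\le0$, the minimum in (3) is attained at some $c\le\alpha$. A loss $r\le a_0$ adds at most $\max\{c,\,r/(1-\beta)\}-\alpha\le0$ to the objective at that $c$. So an action $0$ also preserves the bound.

An action $1$ increases $D$. An action $0$ starts from $D_t>-201LB_m(t)$ and lowers $D$ by at most $1$. Hence $|D_T|=O(B_m(T))$.

*Lower bound.* Let $E=\lceil E_T\rceil$ and
$$A=\Big\lceil\max\Big\{\frac1\beta,\ \frac2{(1-\alpha)(1-\beta)}\Big\}\Big\rceil.$$
Let $n$ be the largest power of two with $An\le T$. We may assume that $n$ exists and $n\ge E$, since otherwise $B_m(T)\le1+T=O(E)$.

Call a round *low* if $\lambda_t<1$. Nature plays $R_t(1)=1$ and $R_t(\lambda)=z$ for $\lambda<1$. In a low round, $z$ is the next entry of a word over $J=[0,a_0]$. In other rounds, $z=0$.

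By Lemma B.1(ii), at most $\alpha t+E$ of the first $t\le T$ losses equal $1$. So for $s\le n$, the $s$th low round occurs by time $A\max\{s,E\}$. The state and the clock after that round form a summary of the word, with budget $m'_s=2m_{A\max\{s,E\}}$.

Let $x,x'\in J^n$ give the same state and clock, and fix $c\in J$. Continue both words with copies of $c$ until time $An$. The two runs have the same number $N_1$ of losses equal to $1$. Their CVaR is at least $\min\{1,N_1/((1-\beta)An)\}$ and at most $\alpha+1/A<1$. Hence $N_1\le(1-\beta)(\alpha A+1)n$.

In each run, at most $n+N_1\le(1-\beta)An$ losses are above $c$, and at most $n\le\beta An$ are below it. Thus $c$ minimizes both objectives in (3), and $|H_x(c)-H_{x'}(c)|\le2E$. Theorem 2.7 now gives $B_{m'}(n)=O(E)$.

For $t\ge AE$, the $t$th term of $B_m$ is at most a constant times the $\lfloor t/A\rfloor$th term of $B_{m'}$. So $B_m(n)=O(E+B_{m'}(n))=O(E)$, and (7) completes the proof. $\square$

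### B.8 Proof of Proposition 3.3

We combine (P1)–(P4) with an indexing argument like that of Andoni et al. (2020). Let $k=\lceil2m\rceil$, $q=\lfloor T/(2Kk)\rfloor$ and $n=2kq$. If $q=0$, the claim is trivial. Otherwise, divide $J$ into $k$ equal cells with centres $z_j$.

For $\sigma\in\{0,1\}^k$, build $x^\sigma\in J^n$ as follows. It contains $2q$ copies of $z_j$ if $\sigma_j=0$, and $q$ copies of each endpoint of cell $j$ if $\sigma_j=1$. Then $H_{x^\sigma}-H_{x^0}$ vanishes outside $J$. On cell $j$ it is a tent with peak $\sigma_jh$ at $z_j$, where $h=q\eta/(2k)=\Omega(T/m^2)$.

We have $h\le\eta n$ and $\nu(G)\le K$. So by (P1), there is a continuation $g_j=g(z_j,v)$ with $D(x^0g_j)=-\nu(G)h/2$. By (P2),
$$D(x^\sigma g_j)\le-\nu(G)h/6\ \text{ if }\sigma_j=0,\qquad D(x^\sigma g_j)\ge\nu(G)h/6\ \text{ if }\sigma_j=1.$$

Suppose that $h>E$ and $\nu(G)h/6>\max\{3,C_1\}E$. Facts (P3) and (P4) hold on every run that satisfies (1)–(2). On such a run, the restriction during $g_j$ is at most $E$ exactly when $\sigma_j=0$.

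Each bit $\sigma_j$ can thus be decoded from the seed and the state at time $n$, with probability at least $0.9$. For uniform $\sigma$, Fano's inequality applied to each bit shows that the state carries more than $k/2\ge m$ bits of information given the seed. This is impossible, so $E=\Omega(h)=\Omega(T/m^2)$. $\square$
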